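# A Block-wise, Asynchronous and Exact Gibbs Sampler via General Form Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling for large graphical models is often run without locks, so that variables are resampled from stale values of their neighbors. This changes the stationary distribution, and the known guarantees only bound the error under weak dependence. Exact distributed samplers instead make variables wait for their neighbors, or replicate the whole model. We show that this trade-off can be avoided. Following block-wise asynchronous ADMM, we place local copies on the links of the model and let only the copies read messages. In the resulting sampler no process waits, and the target distribution is exactly stationary under arbitrary delays and crashes that do not depend on the sampled values. Under bounded delays and a local pacing rule, we prove that the sampler inherits the entropy factorization rate of delay-free Gibbs sampling, up to a factor independent of the model size and an additive term in the largest delay. The result covers all finite factor graphs of bounded degree, including hard constraints, and discrete or continuous pairwise models of any degree. For pairwise models, each variable pays only for the coupling-weighted average of its delays.

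## 1 Introduction

Inference in large graphical models is commonly spread over many processors. The basic task is to sample from a distribution of the form

$$\pi(x)\ \propto\ \prod_{i}\psi_i\big(x_{\mathcal N(i)}\big),\qquad x=(x_1,\dots,x_n),\tag{1}$$

where each factor $\psi_i$ involves a subset $\mathcal N(i)$ of the variables. Examples include Ising and Potts models, Gaussian Markov random fields and Bayesian regression. The standard method, Gibbs sampling, is sequential, because each update needs the current values of the neighboring variables.

HOGWILD!-Gibbs ignores this requirement and uses the last values received. Johnson, Saunderson and Willsky [2013] show that for Gaussian targets it is stable under generalized diagonal dominance, with correct means but generally incorrect covariances. De Sa, Olukotun and Ré [2016] show that for discrete targets it can be biased and can mix exponentially more slowly than the sequential chain. Under Dobrushin's condition and restrictions on the delays, they bound its mixing time and the bias of small marginals. Daskalakis, Dikkala and Jayanti [2018] extend the bias bounds to functions of all variables, again under Dobrushin's condition.

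Exact methods use coordination or replication. Gonzalez et al. [2011] and Feng, Sun and Yin [2017] give samplers that proceed in synchronous rounds. Feng, Hayes and Yin [2021] simulate a sequential Metropolis chain on an asynchronous network. There a node waits until it has enough information to resolve its next update, and time is measured in units of the longest delay. Terenin, Simpson and Draper [2020] correct asynchronous updates by a Metropolis–Hastings test, for which each worker keeps a full state and evaluates the other workers' proposals.

These works leave a basic question open. *Can a sampler that uses only local information, and never waits, be exact and mix rapidly in the regimes where sequential Gibbs sampling does?*

We answer this question positively, using an idea from optimization. The block-wise asynchronous ADMM of Zhu, Niu and Li [2018] attaches a local copy and a delay bound to each link between a worker and a parameter block, so that blocks are updated independently. Its analysis charges the staleness on a link to the descent made during that link's delay window. We carry both the construction and the accounting over to sampling. Each link gets two copies, which are refreshed in turn, and relative entropy replaces the augmented Lagrangian.

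Suppose that sequential Gibbs sampling has entropy factorization constant $C$. For pairwise models with bounded total coupling per variable, our sampler reaches accuracy $\epsilon$ in time

$$O\big((C\bar\ell+\ell_{\max})\log(n/\epsilon)\big).$$

Here $\ell_{\max}$ is the largest latency and $\bar\ell$ bounds the coupling-weighted average latency at each variable. The corresponding bound for synchronous sweeps has $C\ell_{\max}$ in place of $C\bar\ell+\ell_{\max}$. We need neither Dobrushin's condition nor diagonal dominance.

Several ingredients have precedents. Auxiliary variables on factors go back to Edwards and Sokal [1988], and Mescheder, Nowozin and Geiger [2016] use them for synchronous parallel sampling. Split Gibbs samplers [Vono, Dobigeon and Chainais, 2019] use ADMM-style Gaussian copies, but are synchronous and in general biased. Taking turns along an edge is the scheduling rule of Barbosa and Gafni [1989], which we apply to the copies only. Rates governed by local delays were obtained for gossip and optimization by Even, Hendrikx and Massoulié [2021]. Our proofs also borrow from the detectability lemma [Anshu, Arad and Vidick, 2016] and from two-scale log-Sobolev arguments [Otto and Reznikoff, 2007].

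## 2 Preliminaries

### 2.1 Gibbs Sampling and Entropy Factorization

For $F\ge0$, let $\mathrm{Ent}_\pi F=\mathbb E_\pi[F\log F]-\mathbb E_\pi F\log\mathbb E_\pi F$. Let $\mathrm{Ent}_aF$ be the entropy of $F$ under $\pi(\cdot\mid x_{-a})$, averaged over $x_{-a}$. Given time scales $\theta_a>0$, let $T_*$ be the smallest constant such that

$$\mathrm{Ent}_\pi F\ \le\ T_*\sum_a\frac{\mathrm{Ent}_aF}{\theta_a}\qquad\text{for all }F\ge0.\tag{2}$$

Consider the ideal sampler that resamples $x_a$ at rate $1/\theta_a$ and communicates instantly. Inequality (2) implies that its relative entropy decays at least as fast as $e^{-t/T_*}$. This is our benchmark.

If all $\theta_a$ equal $\theta$, then $T_*=C\theta$, where $C$ is the usual entropy factorization (approximate tensorization) constant. Two known bounds are:

- $C=O(1)$ for spin systems with bounded degree, bounded conditional marginals and bounded spectral independence [Chen, Liu and Vigoda, 2021].
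- $C\le L/\mu$ when $-\log\pi$ is $\mu$-strongly convex and $L$-smooth [Ascolani, Lavenant and Zanella, 2024].

The bias of HOGWILD!-Gibbs cannot be removed by changing the update rule alone.

**Proposition 1.** *Let $\pi(x,y)=(1+\sigma xy)/4$ on $\{\pm1\}^2$, with $0<|\sigma|<1$. Each of two processes updates its spin by a fixed Markov kernel that may depend on the last value received from the other. Start from $\pi$ with correct cached values, and deliver no messages. If the law is $\pi$ after $k$ updates of the first spin and $l$ of the second, for all $k,l\ge0$, then one of the spins never moves.*

Some additional state is therefore necessary.

### 2.2 General Form Consensus Sampling

The processes form a graph without isolated vertices. Process $a$ may own a model variable $x_a$, and it owns one *copy* $z_{e,a}$ for each incident link $e$. The two copies on a link are *partners*. A *lifting* of $\pi$ is a distribution

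$$\Pi(x,z)\ \propto\ \prod_a\varphi_a\big(x_a,(z_{e,a})_{e\ni a}\big)\prod_{e=\{a,b\}}\kappa_e(z_{e,a},z_{e,b})\tag{3}$$

whose $x$-marginal is exactly $\pi$. In (3), different processes interact only through partner copies. We construct liftings for two classes of models.

**Model F (finite factor graphs).** In (1), let $x_j\in\{1,\dots,q\}$, and let every $\psi_i$ take values in $\{0\}\cup[\beta,1]$ with $\beta>0$. There is a server for each variable $j$, a worker for each factor $i$, and a link $e=\{i,j\}$ when $j\in\mathcal N(i)$. All degrees are at most $\Delta$.

A *box* of factor $i$ is a product set $S\subseteq\{\psi_i>0\}$ with one or two points. Give each two-point box the weight $\lambda_i(S)=\beta/(2q\Delta)$. Give each one-point box the weight that makes $\sum_{S\ni x}\lambda_i(S)=\psi_i(x)$. A point lies in at most $q\Delta$ two-point boxes, so this weight is at least $\beta/2$. Other sets have weight zero.

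Copies are subsets of $\{1,\dots,q\}$. With $S_i=\prod_{e\ni i}z_{e,i}$, define

$$\Pi(x,z)\ \propto\ \prod_i\frac{\lambda_i(S_i)}{|S_i|}\prod_{e=\{i,j\}}\mathbf 1\big[x_j\in z_{e,j}\subseteq z_{e,i}\big].\tag{4}$$

Given $x$ and a box $S_i$ containing $x_{\mathcal N(i)}$, the server copies on the links of $i$ can be chosen in exactly $|S_i|$ ways. Hence (4) is a lifting.

**Model P (pairwise models of any degree).** Each process owns $x_a\in\mathbb R^{d_a}$, and

$$\pi(dx)=\frac1Z\exp\Big(\sum_{e=\{a,b\}}\langle A_{e,a}x_a,A_{e,b}x_b\rangle\Big)\prod_a\nu_a(dx_a),\qquad \sum_{e\ni a}A_{e,a}^\top A_{e,a}=I.\tag{5}$$

Here $A_{e,a}$ has $k_e$ rows, the $\nu_a$ are probability measures, and $Z<\infty$.

Every model with interactions $x_a^\top J_ex_b$ can be put in this form. Let $w_e=\|J_e\|$ and $w_a=\sum_{e\ni a}w_e$. The isometries

$$V_{e,a}=\begin{pmatrix}I\\0\end{pmatrix},\qquad V_{e,b}=\begin{pmatrix}J_e/w_e\\(I-J_e^\top J_e/w_e^2)^{1/2}\end{pmatrix}$$

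satisfy $V_{e,a}^\top V_{e,b}=J_e/w_e$. Replace $x_a$ by $\sqrt{w_a}\,x_a$ and take $A_{e,a}=\sqrt{w_e/w_a}\,V_{e,a}$. Finite alphabets are included by one-hot encoding.

Let $\gamma$ be the centered Gaussian law under which the pairs $(z_{e,a},z_{e,b})$ are independent, with precision $3\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\otimes I_{k_e}$. Define

$$\Pi(dx,dz)=\frac1Z\,\gamma(dz)\prod_a\exp\Big(-|x_a|^2+3\sum_{e\ni a}\langle z_{e,a},A_{e,a}x_a\rangle\Big)\nu_a(dx_a).\tag{6}$$

We have $\mathbb E_\gamma\exp(3\langle z_{e,a},u\rangle+3\langle z_{e,b},v\rangle)=\exp(|u|^2+|v|^2+\langle u,v\rangle)$, so (6) is a lifting. Given $x$, the copies are Gaussian with the covariance of $\gamma$ and means

$$\mathbb E[z_{e,a}\mid x]=\tfrac23A_{e,a}x_a+\tfrac13A_{e,b}x_b.\tag{7}$$

## 3 A Block-wise, Asynchronous and Exact Gibbs Sampler

We first describe sequential Gibbs updates of the lifting, and then show how to run them without waiting.

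### 3.1 Block-wise Sequential Updates

By (3), the conditional law of $x_a$ depends only on the copies owned by $a$. The conditional law of a copy depends only on its owner's variables and on its partner. In Model F these laws are read off (4). In Model P they are

$$z_{e,a}\sim N\Big(\tfrac12(A_{e,a}x_a+z_{e,b}),\ \tfrac16I\Big),\tag{8}$$

$$x_a\sim\text{const}\cdot\exp\Big(-|x_a|^2+3\sum_{e\ni a}\langle z_{e,a},A_{e,a}x_a\rangle\Big)\nu_a(dx_a).\tag{9}$$

### 3.2 Block-wise Asynchronous Updates

> **Algorithm 1: Asynchronous consensus Gibbs sampler**
>
> *Initialization.* In Model F, take a feasible $x$ and set both copies on every link of server $j$ to $\{x_j\}$. In Model P, draw the copies independently from $N(0,I/6)$ and then draw each $x_a$ from (9). On each link, one designated endpoint sends its copy to the other.
>
> *Whenever process $a$ is activated:*
> 1. Collect the set $E_a$ of links on which a new message has arrived. It may be empty.
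> 2. For each $e\in E_a$ in turn, resample $z_{e,a}$ from its conditional law under $\Pi$, using the message as the value of the partner.
> 3. If $a$ owns a model variable, resample $x_a$ given the copies of $a$.
> 4. For each $e\in E_a$, send $z_{e,a}$ along $e$.

We call step 2 a *refresh*. An activation is *busy* if $E_a\neq\emptyset$, and *idle* otherwise. It takes effect, and sends its messages, at the moment it completes.

The algorithm has three useful features. First, no step waits for another process. A copy that has not been refreshed continues to act on its owner as a local field or constraint. Second, a process stores one copy per link and no history. Third, a message may be arbitrarily old but is always correct, because its sender does not change that copy until the reply arrives. The sender's model variable and other copies can keep changing in the meantime.

## 4 Convergence Analysis

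A *schedule* specifies the activation times and message delays. Delays may be infinite and processes may stop. Throughout, the schedule has finitely many activations in bounded intervals and is independent of the sampler's randomness, so we regard it as fixed. Exactness needs nothing more. The rate uses the following assumptions.

**Assumption 1 (Local Regularity).** In Model P there is $B\ge1$ such that each $\nu_a$ is either supported in $\{|x|^2\le B\}$ or is $(1/B)$-strongly log-concave. Model F needs no further condition.

**Assumption 2 (Bounded Delay).** Each copy on link $e$ is refreshed in every interval $(t-\tau_e,t]$ with $t\ge\tau_e$. We write $\tau=\max_e\tau_e$.

**Assumption 3 (Local Pacing).** Busy activations of process $a$ are at least $\theta_a/r$ apart, where $r>0$ and the time scales $\theta_a$ satisfy the following.

- In Model P, $\sum_{e\ni a}\tau_eA_{e,a}^\top A_{e,a}\preceq\theta_aI$.
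- In Model F, $\theta_i\ge\max_{e\ni i}\tau_e$ for each worker $i$, and $\theta_j\ge\max_{e\ni i}\tau_e$ whenever $j\in\mathcal N(i)$.

For the representation in Section 2.2, the first condition reads $\theta_a\ge\sum_{e\ni a}w_e\tau_e/w_a$, a weighted average of the delays at $a$. Pacing only limits how often a process handles messages, so a local timer enforces it.

Let $P_t$ be the law of the state after all activations completed by time $t$, and let $H(t)=\mathrm{KL}(P_t\|\Pi)$. Let $x(t)$ be the vector of values that the processes hold at time $t$.

**Theorem 1.** *In Models F and P, Algorithm 1 has the following properties.*

1. *For every schedule, $H(t)$ is non-increasing. If the initial state is drawn from $\Pi$, then $x(t)\sim\pi$ for all $t$.*

2. *Under Assumptions 1–3, with $T_*$ as in (2),*
$$\mathrm{KL}\big(\mathrm{law}(x(t))\,\|\,\pi\big)\le2^{-\lfloor t/T\rfloor}H(0),\qquad T=K(1+r)(T_*+\tau).\tag{10}$$
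*In Model F, $K$ depends only on $q,\Delta,\beta$. In Model P, $K=e^{O(B)}$, and $K\le14B$ if every $\nu_a$ is of the log-concave type.*

3. *In Model F, $H(0)=O_{q,\Delta,\beta}(n)$. In Model P,*
$$H(0)\le\tfrac16\sum_ek_e+\log Z+\sum_a\mathbb E_{\nu_a}|x_a|^2,$$
*which is at most $\frac16\sum_ek_e+\frac32nB$ if every $\nu_a$ is of the bounded type.*

By Pinsker's inequality, the total variation distance is at most $\epsilon$ after time $O(T\log(2+H(0)/\epsilon^2))$. Each halving in (10) uses Assumptions 2 and 3 only during the corresponding interval of length $T$. An outage therefore delays convergence but does not undo it.

## 5 Examples

**A common activation period.** Suppose that all processes are activated with period $p$, with arbitrary phases. Let link $e$ have latency at most $\ell_e$, including computation. Then $\tau_e=2(\ell_e+p)$ satisfies Assumption 2. In Model P, set

$$\bar\ell=\max_a\sum_{e\ni a}w_e\ell_e/w_a,\qquad p=\bar\ell .$$

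Assumption 3 holds with $\theta_a=4\bar\ell$ and $r=4$, which gives

$$T=O_B(C\bar\ell+\ell_{\max}).\tag{11}$$

A poor choice of $p$ affects only the rate. In Model F, the choice $p=\ell_{\max}$ gives $T=O_{q,\Delta,\beta}(C\ell_{\max})$.

**Spin systems.** The bound $C=O(1)$ of Chen, Liu and Vigoda [2021] applies to bounded-degree Ising and hard-core models strictly inside the tree uniqueness region. For fixed model parameters, Algorithm 1 therefore mixes in $O(\log(n/\epsilon))$ round trips throughout that region, which extends beyond Dobrushin's condition.

**Gaussian models.** Let $\pi$ have any precision matrix $\Gamma\succ0$. Assumption 1 holds with $B=\max\{1,\max_a\sum_{b\ne a}|\Gamma_{ab}|/\Gamma_{aa}\}$, and $C$ is at most the condition number of $\Gamma$. The sampler converges to the correct law, including its covariance, without diagonal dominance.

For instance, let $\Gamma=I-(1-\eta)W$, where $W$ is the random walk matrix of a regular graph, so that $C\le2/\eta$. Suppose that an $\eta$-fraction of the links at each node have latency $1/\eta$ and the rest have latency $1$. Then (11) gives $T=O(1/\eta)$, whereas $1/\eta$ synchronous sweeps take time $1/\eta^2$.

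**Regression on a parameter server.** Let server $j$ hold a block $x_j$ with prior $e^{-h_j}$, where $h_j$ is $\mu$-strongly convex and possibly non-smooth. Let worker $i$ hold a likelihood of the form

$$\psi_i(x)\propto\int\exp\Big(-g_i(u)-\frac{\rho_i}2|u-x_{\mathcal N(i)}|^2\Big)du,\qquad g_i\text{ convex}.\tag{12}$$

Linear and probit regression with unit noise and local design matrix $X_i$ have exactly this form for any $\rho_i>\|X_i\|^2$. To see this, split the Gaussian noise into independent parts with covariances $X_iX_i^\top/\rho_i$ and $I-X_iX_i^\top/\rho_i$. The likelihood under the second part alone is log-concave.

The joint law of the $x_j$ and the workers' variables $u_i$ is an instance of Model P with $B=1$, after scaling $x_j$ by $(\sum_{i:j\in\mathcal N(i)}\rho_i)^{1/2}$ and $u_i$ by $\sqrt{\rho_i}$. Let $\tau_i$ be the delay bound on the links of worker $i$. Take $\theta_i=\tau_i$, and let $\theta_j$ be the $\rho$-weighted average of the $\tau_i$ at server $j$.

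**Theorem 2.** *In this setting, under Assumptions 2 and 3, the bound (10) holds with*

$$T=18(1+r)(T_{\rm ps}+\tau),\qquad T_{\rm ps}=\frac1\mu\max_j\sum_{i:\,j\in\mathcal N(i)}\rho_i\tau_i .$$

Apart from the additive term $\tau$, a slow worker thus costs only in proportion to its own curvature bound $\rho_i$.

## 6 Concluding Remarks

Two alternating copies per link make Gibbs sampling exact without any process waiting. Charging staleness to recent entropy decrease then transfers the entropy factorization rate of the delay-free sampler to the asynchronous one.

The results have limits. The schedule must not depend on the sampled values, and local conditional laws must be sampled exactly. The rate requires pacing, and we do not know whether the factor $r$ is necessary. For discrete models, the constants grow at least exponentially in the degree or the total coupling per variable. Continuous factors are covered only in the forms (5) and (12). We have not evaluated the method experimentally.

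## Appendix A. Key Lemmas

For a variable $v$ of the lifting, let $Q_v$ be its Gibbs kernel. On functions, $Q_v$ is conditional expectation under $\Pi$ given all other variables. If $P$ has density $f$ with respect to $\Pi$, then $PQ_v$ has density $Q_vf$. By the chain rule, the *drop* of this update is

$$D:=\mathrm{KL}(P\|\Pi)-\mathrm{KL}(PQ_v\|\Pi)=\mathrm{KL}(P\|PQ_v)=\mathbb E_P\,\mathrm{KL}\big(P(v\mid\text{rest})\,\|\,\Pi(v\mid\text{rest})\big).\tag{13}$$

**Lemma 1.** *Algorithm 1 applies a sequence of kernels $Q_v$ determined by the schedule, and partner copies are refreshed alternately. Between activations, $dP_t/d\Pi$ is a function of $z$ alone. In particular, idle activations do not change $P_t$.*

*Proof.* Order the activations by completion time. Each link carries exactly one unprocessed message: this holds initially, and each refresh consumes one and sends one back. So partners alternate, and the message equals the current value of the sender's copy. All other quantities used by an activation belong to the activated process. Every resampling step is therefore a true Gibbs update of the current state. The schedule determines which messages are available, and hence the sequence of kernels.

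Initially, $x$ has its conditional law given $z$, so the density is a function of $z$. Refreshes at $a$ turn a function of $z$ into a function of $(z,x_a)$. Step 3 turns it back into a function of $z$. Finally, $Q_{x_a}$ fixes every function of $z$. ∎

Next we define the *imbalance* $I_c(P)$ of a copy $c=(e,a)$. It measures how far that copy is from its conditional law.

In Model F, with $f=dP/d\Pi$, let

$$I_c(P)=\big\|\sqrt f-Q_c\sqrt f\big\|_{L^2(\Pi)}.$$

In Model P, let $m_c=\frac12(A_{e,a}x_a+z_{e,b})$. A *test field* is a bounded measurable map $\phi(x,z)\in\mathbb R^{k_e}$ that is $C^1$ in $z_c$ with bounded derivative. Set

$$\mathcal S_c\phi=6\langle z_c-m_c,\phi\rangle-\mathrm{div}_{z_c}\phi .$$

Let $I_c(P)\in[0,\infty]$ be the least constant with $\mathbb E_P\,\mathcal S_c\phi\le I_c(P)\|\phi\|_{L^2(P)}$ for all test fields. Its square is the weak form of the relative Fisher information in $z_c$.

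In both models, put

$$\mathcal I(t)=\sum_{c=(e,a)}I_c(P_t)^2/\tau_e .$$

Model P involves two local constants.

- **The constant $\chi$.** Every linear tilt of the law (9) has covariance at most $\chi I$, with $\chi=B$. For the log-concave type the potential in (9) is 2-strongly convex, so the Brascamp–Lieb inequality allows $\chi=\frac12$. It follows that the mean of (9) is Lipschitz in $z$, and by induction every $P_t$ has finite second moments.

- **The constant $\Lambda$.** Let $x_a\sim\pi(\cdot\mid x_{-a})$, which is a linear tilt of $\nu_a$, and let $N$ be an independent standard Gaussian. The law of $\sqrt2x_a+N$ satisfies the log-Sobolev inequality $\mathrm{Ent}\,g\le\frac\Lambda2\mathbb E[|\nabla g|^2/g]$. For the log-concave type, $\Lambda=1+2B$ works, by the Bakry–Émery criterion and subadditivity under convolution. For the bounded type, $\Lambda=e^{O(B)}$ works. This is the theorem of Chen, Chewi and Niles-Weed [2021]: a law supported in a ball of radius $R$, convolved with $N(0,I)$, has log-Sobolev constant $e^{O(1+R^2)}$ in every dimension.

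The next two lemmas hold under Assumptions 1–3.

**Lemma 2.** *We have $H(t)\le C_1\,\mathcal I(t)$, where*

- *$C_1=O_{q,\Delta,\beta}(T_*+\tau)$ in Model F;*
- *$C_1=\Lambda T_*/4+\tau/6$ in Model P;*
- *$C_1=T_{\rm ps}+\tau/2$ in the setting of Theorem 2.*

**Lemma 3.** *For $s\ge0$ and $s'\ge s+\tau$,*

$$\int_{s+\tau}^{s'}\mathcal I(t)\,dt\le C_2\big(H(s)-H(s')\big),$$

*where $C_2=(\Delta+2)^2(1+r)$ in Model F and $C_2=36\chi(1+r)$ in Model P.*

## Appendix B. Proof of Lemma 2

For $f=f(z)\ge0$, let $F(x)=\mathbb E_\Pi[f\mid x]$. We use the decomposition

$$\mathrm{Ent}_\Pi f=\mathrm{Ent}_\pi F+\mathbb E_\pi\,\mathrm{Ent}_{\Pi(\cdot\mid x)}f.\tag{14}$$

### B.1 Model F

Let $P=P_t$ and $f=dP/d\Pi$. For a set $U$ of variables, write $\mathrm{Ent}_Uf$ for the average entropy of $f$ conditional on the variables outside $U$. Let $Y_i$ consist of both copies on every link of worker $i$. Let $U_j$ consist of $x_j$ and all $Y_i$ with $j\in\mathcal N(i)$.

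Under $\Pi$, the law of $x_j$ given the variables outside $U_j$ is $\pi(\cdot\mid x_{-j})$. Convexity of KL, followed by data processing, gives

$$\mathrm{Ent}_jF\le\mathbb E_P\,\mathrm{KL}\big(P(x_j\mid U_j^{c})\,\|\,\pi(x_j\mid x_{-j})\big)\le\mathrm{Ent}_{U_j}f.$$

Given $x$, the $Y_i$ are independent under $\Pi$. By tensorization, the last term of (14) is at most $\sum_i\mathrm{Ent}_{Y_i}f\le\Delta\sum_j\mathrm{Ent}_{U_j}f$. With (2), this yields

$$H(t)\le\sum_j\big(T_*/\theta_j+\Delta\big)\,\mathrm{Ent}_{U_j}f.\tag{15}$$

Fix the variables outside $U_j$. We claim that the feasible states of $U_j$ are connected by single-variable moves. From any state, shrink the server copies in $U_j$ to singletons, and then the worker copies. To pass from $x_j$ to another feasible value $x_j'$, enlarge the worker copy and then the server copy on each link of $j$ to $\{x_j,x_j'\}$. Then change $x_j$ and shrink again. Every intermediate state has positive weight in (4), which proves the claim.

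Each feasible state has conditional probability at least some $p_0=p_0(q,\Delta,\beta)>0$, so there are at most $1/p_0$ of them. Write $\mathrm{osc}$ for maximum minus minimum. Under the conditional law,

$$\mathrm{Ent}f\le\frac{\mathrm{Var}f}{\mathbb Ef}\le\frac4{p_0}\big(\mathrm{osc}\sqrt f\big)^2 .$$

The squared change of $\sqrt f$ along a move of variable $v$ is at most $p_0^{-2}\,\mathbb E(\sqrt f-Q_v\sqrt f)^2$. A move of $x_j$ does not change $f$, by Lemma 1. Summing along a path of at most $1/p_0$ moves and averaging over the outside variables gives

$$\mathrm{Ent}_{U_j}f\le4p_0^{-5}\sum_{c\in U_j}I_c(P)^2.$$

Each copy $c=(e,a)$ lies in at most $\Delta$ sets $U_j$, and $\theta_j\ge\tau_e$ for each of them. Thus (15) gives $H(t)\le4p_0^{-5}\Delta(T_*+\Delta\tau)\,\mathcal I(t)$.

### B.2 Model P

Let $\Pi_z$ be the $z$-marginal of $\Pi$. It has a smooth positive density. It suffices to prove

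$$\mathrm{Ent}_\Pi f\le C_1\mathcal J(f),\qquad\mathcal J(f):=\sum_{c=(e,a)}\frac1{\tau_e}\,\mathbb E_\Pi\frac{|\nabla_cf|^2}{f},\tag{16}$$

for smooth positive $f(z)$ that are constant outside a compact set.

Indeed, truncation, mollification and Fatou's lemma then extend (16) to all $f$ with $\sqrt f\in W^{1,2}(\Pi_z)$. Now take $f=dP_t/d\Pi$ with $\mathcal I(t)<\infty$. For smooth compactly supported $\phi(z)$,

$$\mathbb E_{P_t}\mathcal S_c\phi=-\int f\,\mathrm{div}_{z_c}(\phi\,\Pi_z)\,dz .$$

By Riesz representation, $\nabla_cf=fG_c$ weakly, with $\|G_c\|_{L^2(P_t)}\le I_c(P_t)$. Hence $\sqrt f\in W^{1,2}(\Pi_z)$ and $\mathcal J(f)\le\mathcal I(t)$.

We now prove (16). The law $\Pi(\cdot\mid x)$ is Gaussian with precision at least $3I$. The Gaussian log-Sobolev inequality gives

$$\mathbb E_\pi\,\mathrm{Ent}_{\Pi(\cdot\mid x)}f\le\tfrac16\sum_c\mathbb E_\Pi\frac{|\nabla_cf|^2}f\le\frac\tau6\,\mathcal J(f).\tag{17}$$

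For the first term of (14), fix $a$ and $x_{-a}$. Let $\Sigma$ be the covariance of $\gamma$. By (7), we can write $z=z^0+L_ax_a+\Sigma^{1/2}N$ with $N$ standard Gaussian. Here $z^0$ depends only on $x_{-a}$. The vector $L_ax_a$ equals $(\frac23A_{e,a}x_a,\frac13A_{e,a}x_a)$ on each link $e=\{a,b\}$ and vanishes elsewhere.

Direct computation gives $L_a^\top\Sigma^{-1}L_a=2\sum_eA_{e,a}^\top A_{e,a}=2I$. So $V=\Sigma^{-1/2}L_a/\sqrt2$ is an isometry. Define

$$g(w)=\mathbb E f\big(z^0+\Sigma^{1/2}(Vw+(I-VV^\top)N)\big),\qquad W=\sqrt2x_a+V^\top N.$$

Then $g(W)=\mathbb E[f\mid W]$, $F(x)=\mathbb E[g(W)\mid x_a]$ and $\nabla g(W)=\mathbb E[L_a^\top\nabla f\mid W]/\sqrt2$. Apply Jensen's inequality, the log-Sobolev inequality for $W$, and Cauchy–Schwarz, and then average over $x_{-a}$:

$$\mathrm{Ent}_aF\le\mathbb E\,\mathrm{Ent}\,g(W)\le\frac\Lambda2\,\mathbb E\frac{|\nabla g(W)|^2}{g(W)}\le\frac\Lambda4\,\mathbb E_\Pi\frac{|L_a^\top\nabla f|^2}{f}.\tag{18}$$

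We have $L_a^\top\nabla f=\sum_{e\ni a}A_{e,a}^\top y_e$, where $y_e=\frac23\nabla_{e,a}f+\frac13\nabla_{e,b}f$. For a unit vector $u$, Cauchy–Schwarz and Assumption 3 give

$$\Big(\sum_{e\ni a}\langle A_{e,a}u,y_e\rangle\Big)^2\le\sum_{e\ni a}\tau_e|A_{e,a}u|^2\sum_{e\ni a}\frac{|y_e|^2}{\tau_e}\le\theta_a\sum_{e\ni a}\frac{\frac23|\nabla_{e,a}f|^2+\frac13|\nabla_{e,b}f|^2}{\tau_e}.$$

Insert this bound in (18), divide by $\theta_a$, and sum over $a$. Each copy receives total weight $\frac23+\frac13=1$. So (2) gives $\mathrm{Ent}_\pi F\le\frac14\Lambda T_*\mathcal J(f)$. Together with (14) and (17), this proves (16).

### B.3 The Setting of Theorem 2

Only the bound on $\mathrm{Ent}_\pi F$ changes, where $\pi$ now denotes the joint law of $(x,u)$. Use the unscaled variables $x_j$ and $s_{ij}=u_{ij}-x_j$. In these coordinates, the potential of $\pi$ minus $\frac\mu2\sum_j|x_j|^2+\frac12\sum_{i,j}\rho_i|s_{ij}|^2$ is convex. The Bakry–Émery criterion gives

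$$\mathrm{Ent}_\pi F\le\frac12\,\mathbb E_\pi\Big[\frac1F\Big(\sum_j\frac{|\nabla_{x_j}F|^2}\mu+\sum_{i,j}\frac{|\nabla_{s_{ij}}F|^2}{\rho_i}\Big)\Big].$$

By (7), the server and worker copies on $e=\{i,j\}$ have means $\sqrt{\rho_i}(x_j+\frac13s_{ij})$ and $\sqrt{\rho_i}(x_j+\frac23s_{ij})$. Therefore

$$\nabla_{x_j}F=\sum_{e=\{i,j\}}\sqrt{\rho_i}\,\mathbb E[\nabla_{e,j}f+\nabla_{e,i}f\mid x,s],\qquad\nabla_{s_{ij}}F=\sqrt{\rho_i}\,\mathbb E[\tfrac13\nabla_{e,j}f+\tfrac23\nabla_{e,i}f\mid x,s].$$

By Cauchy–Schwarz,

$$\Big|\sum_{e=\{i,j\}}\sqrt{\rho_i}(\nabla_{e,j}f+\nabla_{e,i}f)\Big|^2\le2\mu T_{\rm ps}\sum_{e=\{i,j\}}\frac{|\nabla_{e,j}f|^2+|\nabla_{e,i}f|^2}{\tau_i}$$

for each $j$. Also, $|\mathbb E[v\mid x,s]|^2/F\le\mathbb E[|v|^2/f\mid x,s]$ for any random vector $v$. So the $x$-terms contribute at most $T_{\rm ps}\mathcal J(f)$, and the $s$-terms at most $\frac\tau3\mathcal J(f)$. Adding (17) completes the proof. ∎

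## Appendix C. Proof of Lemma 3

In both models, $I_c=0$ immediately after $c$ is refreshed. In Model F this follows from the definition, and in Model P from Gaussian integration by parts. We bound how much each later update can increase $I_c$.

Fix $c=(e,a)$ and $t\ge\tau$. The last refresh of $c$ lies in the window $(t-\tau_e,t]$. Since then, the partner of $c$ has been refreshed at most once. The window contains at most $1+r\tau_e/\theta_a$ busy activations of $a$. Idle activations can be ignored, by Lemma 1.

### C.1 Model F

Consider an update of $v\ne c$ with drop $D$. The operator $\mathrm{Id}-Q_c$ is an orthogonal projection in $L^2(\Pi)$, and squared Hellinger distance is at most KL. Hence, by (13),

$$I_c(PQ_v)\le I_c(P)+\big\|\sqrt{Q_vf}-\sqrt f\big\|_{L^2(\Pi)}\le I_c(P)+\sqrt D.$$

If $v$ is neither owned by $a$ nor the partner of $c$, then $I_c$ does not increase. To see this, write

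$$I_c(P)^2=\tfrac12\mathbb E\big(\sqrt{f(\omega)}-\sqrt{f(\omega')}\big)^2,$$

where $\omega\sim\Pi$ and $\omega'$ is $\omega$ with $c$ resampled. The variables $v$ and $c$ share no factor of (3), so they are conditionally independent given the others. Thus $Q_vf(\omega)$ and $Q_vf(\omega')$ are averages over $v$ with the same weights. The claim follows from joint convexity of $(y,y')\mapsto(\sqrt y-\sqrt{y'})^2$.

Since $\theta_a\ge\tau_e$, at most $(\Delta+2)(1+r)$ updates since the last refresh can have increased $I_c$. By Cauchy–Schwarz,

$$I_c(P_t)^2\le(\Delta+2)(1+r)\sum D,$$

where the sum covers the updates in $(t-\tau_e,t]$ of the variables of $a$ and of the partner of $c$.

Divide by $\tau_e$ and integrate over $t\in[s+\tau,s']$. Each update stays in the window for time at most $\tau_e$, and it is counted for at most $\Delta+1$ copies. All counted updates occur in $(s,s']$, where the drops sum to $H(s)-H(s')$. This proves the claim.

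### C.2 Model P

Consider an update of $v\ne c$. For a test field $\phi$, let $\zeta=Q_v\phi$. By (8) and (9), the $z_c$-gradient of the logarithm of the conditional density of $v$ is $6(m_c-Q_vm_c)$. This vanishes unless $v$ is $x_a$ or the partner of $c$. Its conditional second moment is uniformly bounded, so $\zeta$ is again a test field, and

$$\mathrm{div}_{z_c}\zeta=Q_v\,\mathrm{div}_{z_c}\phi+6\,Q_v\langle\phi,\,m_c-Q_vm_c\rangle.$$

Substituting into the definition of $\mathcal S_c$ gives

$$Q_v\mathcal S_c\phi=\mathcal S_c\zeta+6\langle m_c-Q_vm_c,\ \zeta\rangle.$$

Take expectations under $P$. The field $\zeta$ does not depend on $v$, and $\|\zeta\|_{L^2(P)}\le\|\phi\|_{L^2(PQ_v)}$ by Jensen's inequality. Therefore

$$I_c(PQ_v)\le I_c(P)+6\big\|\mathbb E_P[m_c\mid\text{all but }v]-Q_vm_c\big\|_{L^2(P)}.\tag{19}$$

Let $\delta$ be the difference between the conditional means of $v$ under $P$ and under $\Pi$. Below, $\|\cdot\|$ is the $L^2$ norm under the law just before the update.

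If all linear tilts of a law have covariance at most $\sigma^2I$, then its centered log-Laplace transform is at most $\sigma^2|u|^2/2$. The variational formula for KL, together with (13), then gives $\|\delta\|^2\le2\sigma^2D$. So (19) has three cases.

- If $v$ is the partner of $c$, then $\sigma^2=\frac16$, and $I_c$ increases by at most $3\|\delta\|\le\sqrt{3D}$.
- If $v=x_a$, then $I_c$ increases by at most $3\|A_{e,a}\delta\|$, where $\|\delta\|^2\le2\chi D$.
- Otherwise, $I_c$ does not increase.

By Cauchy–Schwarz,

$$I_c(P_t)^2\le6\sum_{\text{partner refreshes}}D+18\Big(1+\frac{r\tau_e}{\theta_a}\Big)\sum_{\text{updates of }x_a}\|A_{e,a}\delta\|^2,$$

with both sums taken over the window $(t-\tau_e,t]$.

Divide by $\tau_e$, integrate over $[s+\tau,s']$, and sum over $c$. A refresh contributes at most $6D$. By (5) and Assumption 3, an update of $x_a$ contributes at most

$$18\sum_{e\ni a}\Big(1+\frac{r\tau_e}{\theta_a}\Big)\|A_{e,a}\delta\|^2\le18(1+r)\|\delta\|^2\le36\chi(1+r)D.$$

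Since $\chi\ge\frac12$, both contributions are at most $C_2D$. Summing the drops in $(s,s']$ completes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2

*Part 1.* Every $Q_v$ preserves $\Pi$, so the claim follows from Lemma 1 and (13).

*Part 2 and Theorem 2.* Fix $s\ge0$ and let $s'=s+\tau+C_1C_2$. By monotonicity of $H$ and Lemmas 2 and 3,

$$C_1C_2\,H(s')\le\int_{s+\tau}^{s'}H(t)\,dt\le C_1C_2\big(H(s)-H(s')\big).$$

Hence $H(s')\le H(s)/2$. Also, $\mathrm{KL}(\mathrm{law}(x(t))\|\pi)\le H(t)$ by data processing. So (10) holds for every $T\ge\tau+C_1C_2$.

In Model F this has the stated form. In Model P,

$$\tau+C_1C_2=\tau+\chi(1+r)(9\Lambda T_*+6\tau)\le9\chi\Lambda(1+r)(T_*+\tau),$$

so we may take $K=9\chi\Lambda$. In the log-concave case this is $\frac92(1+2B)\le14B$. In the setting of Theorem 2, $\chi=\frac12$, and

$$\tau+C_1C_2=\tau+18(1+r)(T_{\rm ps}+\tau/2)\le18(1+r)(T_{\rm ps}+\tau).$$

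*Part 3.* In Model F, every state of positive weight has $\Pi$-probability at least $e^{-O_{q,\Delta,\beta}(n)}$, which bounds $H(0)$.

In Model P, let $\gamma_0$ be the initial law of $z$. By (6),

$$H(0)=\mathrm{KL}(\gamma_0\|\gamma)+\log Z-\sum_a\mathbb E_{\gamma_0}\log\int e^{-|x_a|^2+3\sum_e\langle z_{e,a},A_{e,a}x_a\rangle}\,\nu_a(dx_a).$$

The first term equals $\frac12\log\frac43\cdot\sum_ek_e\le\frac16\sum_ek_e$. Since $\gamma_0$ is centered, Jensen's inequality shows that each expected logarithm is at least $-\mathbb E_{\nu_a}|x_a|^2$. In the bounded case, the exponent in (5) is at most $\frac12\sum_a|x_a|^2\le nB/2$, so $\log Z\le nB/2$. ∎

## Appendix E. Proof of Proposition 1

Taking $l=0$ shows that, for each cached value $y$, the first kernel preserves $\pi(\cdot\mid y)$. A two-state kernel that preserves a law of full support is either the identity or irreducible. In the second case, its Cesàro averages converge to a fresh draw from that law.

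Let $S$ be the set of $y$ for which the first kernel is not the identity. Define $S'$ likewise for the second kernel, and suppose that both sets are nonempty.

Let $(X,Y)$ be the initial state, and let $X_k,Y_l$ be the spins after $k$ and $l$ updates. Exactness at $(k,l)$, $(k,0)$, $(0,l)$ and $(0,0)$ gives $\mathbb E[(X_k-X)(Y_l-Y)]=0$. The two factors are independent given $(X,Y)$. Taking Cesàro limits in $k$ and $l$ yields

$$0=\sum_{x\in S',\,y\in S}\frac{1+\sigma xy}4(\sigma y-x)(\sigma x-y)=\frac{1-\sigma^2}4\sum_{x\in S',\,y\in S}(xy-\sigma).$$

Thus $\sigma$ is the product of the average of $S'$ and the average of $S$. Each average lies in $\{-1,0,1\}$, which contradicts $0<|\sigma|<1$. ∎
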